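# Concavity-Preserving Policies for Data-Driven Pricing and Inventory Control

Claude

*Autonomous unpublished manuscript*

*Subject classifications:* dynamic programming; inventory/production: approximations; marketing: pricing

*Area of review:* revenue management

## 1. Abstract

The optimal value functions of the joint pricing and inventory problem are concave, but those of a nearly optimal policy need not be. We ask whether noisy profit samples can produce a nearly optimal policy whose *true* value functions are *exactly* concave. Earlier constructions of such policies do not allow pricing. We show that the answer depends on the number of stocks and not on the number of prices. With one stock and any number of prices, $\tilde O(\delta^{-5/2})$ samples give a $\delta$-optimal policy of this kind. The exponent cannot be improved even if concavity is not required. With two stocks and one price, no finite number of samples suffices, even at a constant error tolerance.

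## 2. Introduction

A policy computed from data has two value functions. One is the estimate used to compute it. The other is the expected profit that it earns under the true distribution. The first can be made concave by construction. The second is never known exactly, and arbitrarily small errors in the policy can destroy its concavity.

Concavity of the second function is nevertheless useful. It means that the marginal value of stock decreases under the policy actually in use. It turns upstream decisions, such as dividing a shipment among stores that follow the policy, into concave programs. It also makes the next step of a backward recursion a concave problem that can be sampled without bias.

Levi, Roundy, and Shmoys (2007) obtain this property for the inventory problem without pricing, by biasing each base-stock level upward. Truong and Roundy, henceforth TR, extend the idea to black-box profits and general ordering constraints. Their IC Algorithm encloses each base-stock level between a *lower* and an *upper maximizer*, which are nearly optimal points lying on known sides of the exact maximizer. With pricing, the optimal policy contains a whole curve of prices, and TR change methods. Their ICP Algorithm fits a concave estimate over all integer inventory levels, and it gives no guarantee about the shape of the true value function.

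We ask whether this change is necessary. With one stock, it is not. For one price, we place lower and upper maximizers at selected inventory levels and pull a string taut between them. The string can bend only where it touches one of these points, and every such bend turns out to preserve concavity. For several prices, we construct one string at a time, attaching each new string to springs that protect the bends already made. The resulting algorithm uses no fitted value function in its recursion and allows continuous inventories. Under a standard submodularity condition, it returns a base-stock list-price policy.

With two stocks, we prove that no algorithm can succeed. The optimal price surface may be a saddle, whereas a surface that preserves concavity under small perturbations of the instance must be convex or concave near every point.

Work since TR has concentrated on expected cost. Cheung and Simchi-Levi (2019) analyze sample average approximation for capacitated systems. Qin, Simchi-Levi, and Wang (2022) treat joint pricing and inventory control, given a hypothesis class for the demand function. Qin, Simchi-Levi, and Zhu (2026) settle the dependence on the horizon when there is no pricing. A separate literature imposes shape on the *estimate* of a value function; see Judd and Solnick (1994) and Mousavi and Glynn (2013). To our knowledge, the IC Algorithm remains the strongest result on the shape of a learned policy's true value function.

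The taut string itself is classical in production planning (Modigliani and Hohn 1955, Dantzig 1971, Veinott 1971) and in statistics (Davies and Kovac 2001). There it regularizes the curve itself. We use it to control the composition of the curve with an unknown function.

Section 3 gives the model. Section 4 develops the Taut String Algorithm for one stage, and Section 5 applies it over the horizon. Section 6 contains the lower bound and the impossibility theorem. Section 7 concludes.

## 3. The Model

A seller holds one stock and sets $m$ prices, for example in $m$ sales channels. In period $t=1,\dots,T$, the seller raises the inventory from $x\le L$ to a level $y\ge x$ in $X=[0,L]$ and chooses $r\in R=[0,1]^m$. The profit is $f_t(y,r,\xi_t)$ and the next inventory is $y-D_t(r,\xi_t)$. The variables $\xi_t$ are independent. Only the constants in the following assumptions are known. Distances in $R$ are measured in the maximum norm.

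**Assumption 1.** Each $D_t(\cdot,\xi_t)$ is nonnegative, concave, and $\kappa_d$-Lipschitz. For each $r$, the demand $D_t(r,\xi_t)$ lies in an interval of length $\lambda$.

**Assumption 2.** The function $E f_t(y,r,\xi_t)$ is jointly concave, and it is $\kappa$-Lipschitz in $y$ and in $r$. For each $(y,r)$, the profit $f_t(y,r,\xi_t)$ lies in an interval of length $\kappa\lambda$.

For $m=1$ and nonnegative demand, these conditions follow from TR's assumptions after rescaling the price.

A policy $\pi$ consists of deterministic ordering rules $y_t(x)$ and pricing rules $r_t(y)$. Its true value functions are given by $v^\pi_{T+1}=0$ and

$$G_t^\pi(y,r)=E\big[f_t(y,r,\xi_t)+v^\pi_{t+1}(y-D_t(r,\xi_t))\big],$$

$$V_t^\pi(y)=G_t^\pi(y,r_t(y)),\qquad v_t^\pi(x)=V_t^\pi(y_t(x)).$$

We write $G_t$, $V_t$, and $v_t$ for their optimal counterparts.

We call $\pi$ *concavity-preserving* if every $V_t^\pi$ and $v_t^\pi$ is concave. We call it *$\delta$-optimal* if $V_t-V_t^\pi\le\delta$ and $v_t-v_t^\pi\le\delta$ everywhere, for all $t$. These are the two properties that the IC Algorithm maintains at a fixed price (TR, Theorem 8 and Lemma 13).

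We also use the oracle of the IC Algorithm. To draw a *sample*, we specify $t$, $y$, $r$, and rules for the later periods. We observe only the total profit in periods $t,\dots,T$ on a fresh random path. The notation $\tilde O$ hides polylogarithmic factors in the parameters and in $1/p$, where $p$ is the failure probability.

## 4. Choosing a Price Curve with a Concave Value: the Taut String Algorithm

In this section we treat one stage. Let $G$ be concave on $X\times R$, $K$-Lipschitz in $y$, and $K'$-Lipschitz in $r$. We can sample $G$ at any point with independent, centered, $\sigma$-sub-Gaussian noise. Let $V(y)=\max_r G(y,r)$. We seek a rule $r(\cdot)$ for which

$$W(y)=G(y,r(y))$$

is concave and close to $V$. We first give a certificate of concavity, then two subroutines, and then the algorithm.

Suppose that $r(\cdot)$ linearly interpolates points $r_0,\dots,r_n\in R$ at knots $0=y_0<\dots<y_n=L$. Define the slopes and the *bends* by

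$$s_i=\frac{r_i-r_{i-1}}{y_i-y_{i-1}}\quad(1\le i\le n),\qquad s_0=s_{n+1}=0,\qquad \Delta_i=s_{i+1}-s_i .$$

A *witness* at knot $i$ is a pair $(\mu_i,z_i)\in[0,\infty)\times R$ such that

$$\Delta_i=\mu_i(r_i-z_i),\qquad\text{and}\qquad G(y_i,z_i)\ge G(y_i,r_i)\ \text{ if }\mu_i>0. \tag{1}$$

Thus the curve may bend only directly away from a point that is at least as good.

**Lemma 1.** If every knot $i=0,\dots,n$ has a witness, then $W$ is concave and $K$-Lipschitz.

Condition (1) involves finitely many comparisons of function values. Samples can verify them if we leave a margin in each.

Superscripts on vectors denote coordinates, and $r^{\le k}=(r^1,\dots,r^k)$. For $\rho\in[0,1]^k$, let

$$G^k(y,\rho)=\max\{G(y,r): r\in R,\ r^{\le k}=\rho\}.$$

These functions inherit concavity and the Lipschitz constants of $G$. Note that $G^0=V$ and $G^m=G$. A *probe* at $(y,\rho)$ with accuracy $\eta$ returns an estimate $\hat g$ and a point $z\in R$ with $z^{\le k}=\rho$, such that

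$$\hat g-\eta\le G(y,z)\le G^k(y,\rho)\le\hat g+\eta. \tag{2}$$

We implement probes with a result of Belloni et al. (2015, Corollary 1 and Section 6), combined with Markov's inequality. *For a Lipschitz concave function on $[0,1]^d$, sampled with $\sigma$-sub-Gaussian noise, a point within $\eta$ of the maximum value can be found with probability at least $1/2$ using $\tilde O(d^{7.5}(1+\sigma^2/\eta^2))$ samples.*

We run this method $O(\log(1/p'))$ times on the free coordinates, with tolerance $\eta/2$. We estimate each candidate's value to within $\eta/2$ by averaging, and return the candidate with the best estimate. When $k=m$, averaging alone suffices. In either case, (2) holds with probability at least $1-p'$, at a cost of

$$\tilde O\big(m^{7.5}(1+\sigma^2/\eta^2)\big) \tag{3}$$

samples. Lemmas 2–4 assume that every probe satisfies (2).

The first subroutine finds TR's lower and upper maximizers, together with a point that proves on which side they lie.

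**Lemma 2 (Bracket Subroutine).** Fix $y$, $k\ge1$, and $\rho\in[0,1]^{k-1}$, and let $g(s)=G^k(y,\rho,s)$. With $O(\log(2+K'/\eta))$ probes, we can find $[a,b]\subseteq[0,1]$ and $w\in R$ with $w^{\le k-1}=\rho$ such that:

1. $g\ge G^{k-1}(y,\rho)-8\eta$ on $[a,b]$.
2. If $a>0$, then $a<w^k$ and $g(a)<G(y,w)$.
3. If $b<1$, then $w^k<b$ and $g(b)<G(y,w)$.

In particular, $[a,b]$ contains every maximizer of $g$.

The second subroutine is recursive secant approximation, as in Rote (1992) and Simchowitz et al. (2018).

**Lemma 3 (Knot Subroutine).** With $O(n)$ probes, we can find knots $0=y_0<\dots<y_n=L$, where $n\le1+3\sqrt{KL/\eta}$, such that $V$ exceeds its linear interpolant at these knots by at most $10\eta$.

For $m=1$, a string pulled taut through the brackets bends upward only at upper maximizers and downward only at lower maximizers. The points $w$ then supply witnesses.

For $m>1$, a witness for the bend in the first price has its own values of the other prices. Equation (1) then dictates how those prices must bend. The bend it dictates is exactly the one produced by a spring of stiffness $\mu_i$ anchored at $z_i$. This leads to the following algorithm.

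**Taut String (TS) Algorithm**

**Input:** The sampling oracle for $G$, an error bound $\epsilon$, and a failure probability $p$.

**Output:** The piecewise-linear rule through $(y_0,r_0),\dots,(y_n,r_n)$.

**Algorithm:** Set $\eta=\epsilon/(8m+10)$ and run the Knot Subroutine. At every knot, set $\mu_i=0$ and choose any $z_i\in R$. For $k=1,\dots,m$:

1. At every knot, run the Bracket Subroutine with $y=y_i$ and $\rho=r_i^{\le k-1}$. Call its output $a_i,b_i,w_i$.
2. Let $(r_0^k,\dots,r_n^k)$ be an exact solution of the convex quadratic program
$$\min_{u_i\in[a_i,b_i]}\ \sum_{i=1}^n\frac{(u_i-u_{i-1})^2}{y_i-y_{i-1}}+\sum_{i=0}^n\mu_i(u_i-z_i^k)^2. \tag{4}$$
3. Let $e_i=\Delta_i^k-\mu_i(r_i^k-z_i^k)$. Wherever $e_i\ne0$, set
$$\nu_i=\frac{e_i}{r_i^k-w_i^k},\qquad (\mu_i,z_i)\leftarrow\Big(\mu_i+\nu_i,\ \frac{\mu_iz_i+\nu_iw_i}{\mu_i+\nu_i}\Big).$$

**Lemma 4.** Every $\nu_i$ in Step 3 is well defined and positive. After round $k$, every knot has $\mu_i\ge0$ and $z_i\in R$, and satisfies:

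- (a) $\Delta_i^j=\mu_i(r_i^j-z_i^j)$ for all $j\le k$;
- (b) $G(y_i,z_i)\ge G^k(y_i,r_i^{\le k})$ if $\mu_i>0$;
- (c) $G^k(y_i,r_i^{\le k})\ge V(y_i)-8k\eta$.

**Proof.** The claims are trivial for $k=0$. Assume them for $k-1$. Property (c) then follows from part 1 of Lemma 2.

At the solution of (4), the derivative of the objective with respect to $u_i$ is $-2e_i$. Therefore

$$e_i>0\ \Rightarrow\ r_i^k=b_i,\qquad e_i<0\ \Rightarrow\ r_i^k=a_i. \tag{5}$$

If $r_i^k=1$, then $s_{i+1}^k\le0\le s_i^k$ and $r_i^k\ge z_i^k$, so $e_i\le0$. Hence $e_i>0$ implies $r_i^k=b_i<1$. Symmetrically, $e_i<0$ implies $r_i^k=a_i>0$. In both cases, Lemma 2 shows that $r_i^k-w_i^k$ is nonzero and has the sign of $e_i$, and that

$$G(y_i,w_i)>G^k(y_i,r_i^{\le k}). \tag{6}$$

Thus $\nu_i>0$.

Put $\nu_i=0$ where $e_i=0$, and let $(\mu_i',z_i')$ be the pair after Step 3. Then $z_i'\in R$, and for $j\le k$,

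$$\mu_i'\big(r_i^j-(z_i')^j\big)=\mu_i(r_i^j-z_i^j)+\nu_i(r_i^j-w_i^j).$$

For $j<k$, the first term on the right is $\Delta_i^j$, and the second vanishes because $w_i^j=r_i^j$. For $j=k$, the second term is $e_i$, so the sum is $\Delta_i^k$. This proves (a).

If $\mu_i>0$, the induction hypothesis gives

$$G(y_i,z_i)\ge G^{k-1}(y_i,r_i^{\le k-1})\ge G^k(y_i,r_i^{\le k}).$$

If $\nu_i>0$, we have (6). When $\mu_i'>0$, the point $z_i'$ is the average of $z_i$ and $w_i$ with weights proportional to $\mu_i$ and $\nu_i$. Concavity of $G$ now gives (b). $\square$

**Theorem 1.** With probability at least $1-p$, the TS Algorithm returns a rule for which $W$ is concave, $W$ is $K$-Lipschitz, and $W\ge V-\epsilon$ on $X$. It uses

$$\tilde O\Big(m^{11}\Big(1+\sqrt{KL/\epsilon}\Big)\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big)$$

samples.

**Proof.** While the probes are correct, their number is at most

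$$Q=O\big(m(1+\sqrt{KL/\eta})\log(2+K'/\eta)\big).$$

Give each probe failure probability $p/Q$, and abort if more than $Q$ are requested. The sample bound follows from (3), and all probes are correct with probability at least $1-p$.

In that event, parts (a) and (b) of Lemma 4 with $k=m$ give a witness at every knot, so Lemma 1 applies. By part (c), $W\ge V-8m\eta$ at the knots. Since $W$ lies above its chords, Lemma 3 gives $W\ge V-(8m+10)\eta=V-\epsilon$ everywhere. $\square$

## 5. The Multi-Period Problem

We now work backward through the horizon. Each stage optimizes against the true value of the rules already chosen.

**Algorithm for Pricing and Inventory Control using Taut Strings**

**Input:** $\delta>0$ and $p\in(0,1)$.

**Output:** A pricing rule $r_t(\cdot)$ and a base-stock level $S_t$ for each period.

**Algorithm:** For $t=T,\dots,1$, perform the following steps, each with failure probability $p/(2T)$.

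1. Run TS on $G_t^\pi$ with $\epsilon=\delta/(2T)$, $K=(T-t+1)\kappa$, $K'=T\kappa(1+\kappa_d)$, and $\sigma^2=T^3\kappa^2\lambda^2/4$. This defines $r_t(\cdot)$ and hence $V_t^\pi$.
2. Run the Bracket Subroutine on the one-variable function $s\mapsto V_t^\pi(Ls)$, with $\eta=\delta/(16T)$. Set $S_t=Lb$ and $y_t(x)=\max(x,S_t)$.

Step 2 is the upward bias of Levi, Roundy, and Shmoys (2007).

**Theorem 2.** With probability at least $1-p$, the resulting policy is concavity-preserving and $\delta$-optimal. The algorithm uses

$$\tilde O\Big(m^{11}T^7\Big(1+\sqrt{\kappa L/\delta}\Big)\Big(1+\frac{\kappa^2\lambda^2}{\delta^2}\Big)\Big) \tag{7}$$

samples.

**Proof.** We show by backward induction that, as long as the subroutines succeed, $v_{t+1}^\pi$ is concave, nonincreasing, and $(T-t)\kappa$-Lipschitz, with $v_{t+1}-v_{t+1}^\pi\le(T-t)\delta/T$. This holds for $t=T$.

Assume it for a given $t$. The map $(y,r)\mapsto y-D_t(r,\xi_t)$ is convex, and $v_{t+1}^\pi$ is concave and nonincreasing. Hence $G_t^\pi$ is concave. It also has the Lipschitz constants used in Step 1.

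Along a sample path with decisions $(y_s,r_s)$ and inventories $x_s$, the total profit minus $G_t^\pi(y_t,r_t)$ equals

$$\sum_{s=t}^T\big[f_s(y_s,r_s,\xi_s)+v_{s+1}^\pi(x_{s+1})-G_s^\pi(y_s,r_s)\big].$$

Given the past, each term has mean zero and lies in an interval of length at most $T\kappa\lambda$. By Hoeffding's lemma, the sum is $\sigma$-sub-Gaussian. Theorem 1 therefore applies. It shows that $V_t^\pi$ is concave and $(T-t+1)\kappa$-Lipschitz, and that

$$V_t^\pi(y)\ge\max_rG_t^\pi(y,r)-\frac{\delta}{2T}\ge V_t(y)-\frac{(T-t+1/2)\delta}{T}.$$

By Lemma 2, $V_t^\pi$ is nonincreasing on $[S_t,L]$. Thus $v_t^\pi(x)=V_t^\pi(\max(x,S_t))$ is concave and nonincreasing, with the same Lipschitz constant. For $x\ge S_t$, ordering nothing is optimal for $V_t^\pi$. For $x<S_t$, ordering up to $S_t$ loses at most $8\eta=\delta/(2T)$. This completes the induction.

A union bound gives the probability. Summing the costs in Theorem 1 and Lemma 2 over $t$ gives (7). $\square$

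Exact concavity also yields the base-stock list-price structure that Federgruen and Heching (1999) establish for optimal policies.

**Corollary 1.** Suppose that $m=1$, that each $Ef_t$ is submodular in $(y,r)$, and that each $D_t$ is nonincreasing in $r$. When the subroutines succeed, every learned rule $r_t(\cdot)$ is nonincreasing.

The algorithm needs no modification for this, and it need not know that the extra conditions hold.

## 6. Limits on What Samples Can Achieve

We first show that concavity has cost nothing in the exponent of $\delta$. The proof adapts the chord perturbations that Simchowitz et al. (2018) use for convex regression.

**Theorem 3.** Let $T=m=L=\lambda=1$, $\kappa=2$, $\delta\le1/576$, and $p\le1/4$. Suppose that an algorithm returns a $\delta$-optimal policy, concavity-preserving or not, with probability at least $1-p$ on every instance. Then on some instance it takes $\Omega(\delta^{-5/2}\log(1/p))$ samples in expectation.

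Next, consider two stocks sold at a common price in a single period. After rescaling, the inventory after ordering is $y\in[-1,1]^2$ and the price is $r\in[-1,1]$. Let $\mathcal G$ be the class of concave functions $G(y,r)$ that are 3-Lipschitz in each variable. A sample equals $G(y,r)$ plus independent noise, uniform on $[-\gamma/2,\gamma/2]$. The noise level $\gamma>0$ may be arbitrarily small.

**Theorem 4.** Take any adaptive, randomized algorithm that stops almost surely on every $G\in\mathcal G$ and returns a pricing rule $r:[-1,1]^2\to[-1,1]$. For every $q>0$, there is a $G\in\mathcal G$ for which

$$P\Big[\,y\mapsto G(y,r(y))\text{ is concave and everywhere within }\tfrac1{10}\text{ of }\max_{r'}G(y,r')\Big]<q.$$

We require only that the returned price be jointly measurable in $y$ and the data. The rule may be discontinuous, and there is no bound on the number of samples. The obstacle is informational, since an exactly optimal rule always has a concave value.

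## 7. Conclusion

Lower and upper maximizers can preserve concavity along an entire price curve, with any number of prices. They cannot do so over a two-dimensional inventory space, and neither can any other method based on noisy samples.

For one stock, the dependence on $\delta$ in (7) is optimal up to logarithms. By comparison, the bound for the ICP Algorithm is proportional to $|X|/\delta^2$, where $|X|$ is the number of inventory levels. On a grid with spacing proportional to $\delta$, this becomes $\delta^{-3}$, with no guarantee that the true value is concave.

We do not claim that the powers of $m$ and $T$ are best possible. Of the seven factors of $T$ in (7), one counts the stages, one comes from the knots, two come from the accuracy per stage, and three come from the variance of a path. Each sample is a path of up to $T$ periods. Counting single periods gives $T^8$, as in TR's bound for the IC Algorithm without pricing.

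Theorem 4 concerns deterministic pricing rules and the value after ordering. We leave open whether randomized prices can restore concavity with two stocks, and whether ordering can restore it for the value before ordering alone.

## Appendix. Technical Proofs

**Proof of Lemma 1.** We first claim that, whenever $\tau\ge0$ and $r_i+\tau\Delta_i\in R$,

$$G(y_i,r_i+\tau\Delta_i)\le G(y_i,r_i). \tag{8}$$

This is trivial if $\mu_i=0$. Otherwise,

$$r_i=\frac{(r_i+\tau\Delta_i)+\tau\mu_iz_i}{1+\tau\mu_i},$$

and (8) follows from concavity and $G(y_i,z_i)\ge G(y_i,r_i)$.

The function $W$ is Lipschitz, and it is concave between consecutive knots. At an interior knot and for small $h>0$, the average of $r(y_i-h)$ and $r(y_i+h)$ is $r_i+h\Delta_i/2\in R$. By concavity and (8),

$$\tfrac12\big[W(y_i-h)+W(y_i+h)\big]\le G(y_i,r_i+h\Delta_i/2)\le W(y_i).$$

Thus $W'_+(y_i)\le W'_-(y_i)$, and $W$ is concave on $X$.

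For small $h$, we have $r(h)=r_0+h\Delta_0$ and $r(L-h)=r_n+h\Delta_n$. By (8) and the Lipschitz bound in $y$, it follows that $W(h)\le W(0)+Kh$ and $W(L-h)\le W(L)+Kh$. Since $W$ is concave, all of its slopes lie in $[-K,K]$. $\square$

**Proof of Lemma 2.** Start with $[0,1]$. Probe the two trisection points of the current interval, and discard the outer third adjacent to the point $s$ with the smaller estimate, breaking ties arbitrarily. The value $g(s)$ exceeds the value at the other point by at most $2\eta$. By concavity, $g\le g(s)+2\eta\le\hat g(s)+3\eta$ on the discarded third.

Repeat until the interval has length at most $\eta/K'$, and then probe its midpoint. On this last interval, $g$ exceeds that estimate by at most $2\eta$. Let $M$ be the largest estimate seen, and let $w$ be the point returned with it. Then

$$G^{k-1}(y,\rho)=\max g\le M+3\eta,\qquad g(w^k)\ge G(y,w)\ge M-\eta.$$

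Now probe $s=1$. If the estimate is at least $M-3\eta$, set $b=1$, so that $g(b)\ge M-4\eta$.

Otherwise $g(1)<M-2\eta$, so $w^k<1$. Bisect $[w^k,1]$, keeping an estimate of at least $M-3\eta$ at the left end and an estimate below $M-3\eta$ at the right end. Stop when the length is at most $\eta/K'$, and let $b$ be the right end. Then $b>w^k$ and

$$M-5\eta\le g(b)<M-2\eta<G(y,w).$$

Find $a$ symmetrically. This proves parts 2 and 3. Both endpoints have value at least $M-5\eta\ge\max g-8\eta$, so concavity gives part 1. The last assertion follows from parts 2 and 3, concavity, and $G(y,w)\le g(w^k)$. $\square$

**Proof of Lemma 3.** For $I=[l,u]$, let

$$d(I)=V\Big(\frac{l+u}2\Big)-\frac{V(l)+V(u)}2.$$

Three probes with $k=0$ estimate $d(I)$ to within $2\eta$. Starting from $X$, bisect an interval whenever this estimate exceeds $3\eta$.

An interval that is not split has $d(I)\le5\eta$. A nonnegative concave function on an interval is at most twice its midpoint value. Applied to $V$ minus its chord, this gives the error bound $10\eta$.

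An interval that is split satisfies

$$\eta<d(I)\le\frac{u-l}{4}\big(V'_+(l)-V'_-(u)\big).$$

The slope drops over the intervals of depth $j$ sum to at most $2K$. With $A=KL/(2\eta)$, at most $\min(2^j,A2^{-j})$ of these intervals are therefore split. Summing over $j$ gives at most $4\sqrt A\le3\sqrt{KL/\eta}$ splits. $\square$

**Proof of Corollary 1.** Since $v_{t+1}^\pi$ is concave and $D_t$ is nonincreasing, $v_{t+1}^\pi(y-D_t(r,\xi_t))$ is submodular. Hence $G_t^\pi$ is submodular, and its smallest maximizer $r^*(y)$ is nonincreasing (Topkis 1978).

Suppose that $s_{i+1},\dots,s_j$ is a maximal run of positive slopes of the learned rule. Then $\Delta_i>0>\Delta_j$ and $r_i<r_j$. Since $m=1$, program (4) has no springs, so $e_i=\Delta_i$ and $e_j=\Delta_j$. By (5) and Lemma 2,

$$r^*(y_i)\le b_i=r_i<r_j=a_j\le r^*(y_j),$$

a contradiction. $\square$

**Proof of Theorem 3.** Let the demand be zero. Let the profit be $B-(r-y)^2/2$, where $B$ is Bernoulli with mean $\phi(r)$. The base instance has $\phi_0(r)=3/4-r^2/2$. Its expected profit is $3/4-y^2/4-(r-y/2)^2$.

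Put $\ell=12\sqrt\delta$, and place $\lfloor1/(2\ell)\rfloor$ intervals of length $\ell$, with disjoint interiors, in $[0,1/2]$. For each such $I=[a,a+\ell]$, obtain $\phi_I$ by replacing $\phi_0$ with its chord on $I$. These instances satisfy Assumptions 1 and 2, and $|\phi_I-\phi_0|\le\ell^2/8=18\delta$.

Take $y=2a+\ell/2$ and write $r=a+\ell u$. In the base instance, a $\delta$-optimal price has $u\in[1/6,1/3]$. Under $\phi_I$, for $u\in[0,1]$, the expected profit is a constant minus

$$\ell^2\Big[(u-\tfrac14)^2+\tfrac12u(1-u)\Big]=\ell^2\Big[\frac{u^2}2+\frac1{16}\Big].$$

Every $u\in[1/6,1/3]$ therefore loses at least $\ell^2/72=2\delta$ relative to $u=0$. The algorithm's output thus distinguishes the two instances, with error probability at most $p$ under each.

Let $N_I$ be the number of samples priced in the interior of $I$. Each has relative entropy at most $(18\delta)^2/(3/16)=1728\delta^2$ between the two instances, and all other samples have relative entropy zero. The chain rule and the data-processing inequality give

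$$1728\,\delta^2\,E_0[N_I]\ge(1-2p)\log\frac{1-p}{p}.$$

Summing over $I$ proves the theorem. $\square$

**Proof of Theorem 4.** Write $y=(y_1,y_2)$, and define

$$G_0(y,r)=\min\{r-y_1^2,\ -r-y_2^2\},\qquad \psi(y)=\frac{y_1^2-y_2^2}{2}.$$

Then $G_0(y,r)=-(y_1^2+y_2^2)/2-|r-\psi(y)|$. The optimal price surface is the saddle $\psi$, and a rule $r(\cdot)$ loses $|u(y)|$, where $u=r-\psi$.

For $0<h\le1/240$, let $\omega_1,\omega_2,\omega_3$ be independent and uniform on $[0,h]$. Let $\phi$ be the linear interpolant of $s^2$ on the grid $\omega_3+h\mathbb Z$. Define

$$G_\omega(y,r)=\omega_1r+\min\{r-\phi(y_1),\ \omega_2-r-\phi(y_2)\}.$$

Both $G_0$ and $G_\omega$ belong to $\mathcal G$, and $\|G_\omega-G_0\|_\infty\le3h$.

*Claim.* Fix a rule with $|u|\le1/8$ everywhere. For all sufficiently small $h$, the function $G_\omega(y,r(y))$ is concave with probability zero.

Suppose instead that it is concave with positive probability for arbitrarily small $h$. We reach a contradiction in three steps.

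1. *The rule is continuous on the open square.* Otherwise there are points tending to an interior point $y$ along which the price tends to some $r'\ne r(y)$. A concave function is continuous at interior points, so concavity requires $G_\omega(y,r')=G_\omega(y,r(y))$. Given $\omega_2$ and $\omega_3$, this holds for at most one value of $\omega_1$. It therefore has probability zero for every $h$.

2. *At an interior point $y$, the rule is locally concave if $u(y)<0$, locally convex if $u(y)>0$, and one or the other if $u(y)=0$.* Fix $y$. Almost surely, neither coordinate of $y$ is a grid point, and the two terms of the minimum differ at $(y,r(y))$. Then $G_\omega$ is affine near $(y,r(y))$, with coefficient $\omega_1\pm1\ne0$ on $r$. Concavity of the composition forces the rule to be concave near $y$ if this coefficient is positive, and convex near $y$ if it is negative. If $u(y)<0$ and $h$ is small, the first term is the minimum, so the coefficient is positive. If $u(y)>0$ and $h$ is small, it is negative.

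3. *The rule equals $\psi$ on $(-1/2,1/2)^2$.* Suppose that $u(y)<0$ at a point of this square. Let $e(\tau)=-u(y_1+\tau,y_2)$ for $|\tau|\le1/2$, and let $J$ be the component of $\{e>0\}$ containing $0$. By Step 2, $e(\tau)-\tau^2/2$ is convex on $J$. Hence, on at least one side of $0$, we have $e(\tau)\ge e(0)+\tau^2/2$ within $J$. By continuity, $J$ extends on that side to $|\tau|=1/2$, where $e>1/8$. This contradicts $|u|\le1/8$. If $u(y)>0$, apply the same argument to $e(\tau)=u(y_1,y_2+\tau)$.

The function $\psi$ is neither convex nor concave near the origin, so Step 3 contradicts Step 2. This proves the claim.

Say that a rule *succeeds* for $G$ if it has both properties in the theorem. A rule that succeeds for $G_\omega$ has $|u|\le1/10+6h\le1/8$. By the claim, every fixed rule succeeds for $G_\omega$ with probability zero once $h$ is small enough.

Let $\hat r$ be the algorithm's output on $G_0$, and let $N$ be the number of samples it takes. Draw $\omega$ independently. By dominated convergence along $h=1/j$, $j\to\infty$,

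$$P[\hat r\text{ succeeds for }G_\omega]\to0.$$

At any query, the sample distributions under $G_0$ and $G_\omega$ are within $3h/\gamma$ in total variation. Coupling the two runs gives, for every integer $N_0$,

$$E_\omega P_{G_\omega}[\text{success}]\le P_{G_0}[N>N_0]+\frac{3hN_0}{\gamma}+P[\hat r\text{ succeeds for }G_\omega].$$

Choose $N_0$ large and then $h$ small, so that the right side is below $q$. Some realization of $\omega$ gives the required instance. $\square$

## References

Belloni, A., T. Liang, H. Narayanan, A. Rakhlin. 2015. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *Proc. Conference on Learning Theory*. arXiv:1501.07242.

Cheung, W. C., D. Simchi-Levi. 2019. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Math. Oper. Res.* **44** 668–692.

Dantzig, G. B. 1971. A control problem of Bellman. *Management Sci.* **17** 542–546.

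Davies, P. L., A. Kovac. 2001. Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Oper. Res.* **47** 454–475.

Judd, K. L., A. Solnick. 1994. Numerical dynamic programming with shape-preserving splines. Working paper, Hoover Institution.

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* **32** 821–839.

Modigliani, F., F. E. Hohn. 1955. Production planning over time and the nature of the expectation and planning horizon. *Econometrica* **23** 46–66.

Mousavi, M., P. W. Glynn. 2013. Shape-constrained estimation of value functions. arXiv:1312.7035.

Qin, H., D. Simchi-Levi, L. Wang. 2022. Data-driven approximation schemes for joint pricing and inventory control models. *Management Sci.* **68** 6591–6609.

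Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* **48** 337–361.

Simchowitz, M., K. Jamieson, J. W. Suchow, T. L. Griffiths. 2018. Adaptive sampling for convex regression. arXiv:1808.04523.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

Truong, V.-A., R. O. Roundy. Data-driven approximation for joint pricing and inventory-control. Working paper, School of ORIE, Cornell University.

Veinott, A. F., Jr. 1971. Least $d$-majorized network flows with inventory and statistical applications. *Management Sci.* **17** 547–567.
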